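# The Minimax E-Posterior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grünwald (2023) showed that, in one-dimensional exponential families, an e-posterior can certify a risk of about $1.45/n$ at an anticipated sample size. His bound deteriorates exponentially once that size is exceeded. We study the best bound $V/n$ that any e-posterior, with any decision rule, can give for all sample sizes $N\le n\le Ne^T$. In every smooth $d$-dimensional model, $V=2\log T+d\log\log T+O(1)$ for large $T$, uniformly in $N$. For fixed $T$ and growing $N$, $V$ converges to a model-free limit. For small $T$ this limit is $d+\gamma_dT+O(T^{3/2})$, with an explicit slope $\gamma_d$ that the sample mean does not attain. In wide windows, one e-posterior is optimal to the same precision for all powers of the estimation error at once.

## 1 Introduction and Overview

An e-posterior attaches to every action a risk bound that remains valid under optional stopping. This is true for every underlying collection of e-processes, so the collection can be chosen to make the bound small. How small can it be?

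Theorem 1 of Grünwald (2023) gives a first answer. It concerns a regular one-dimensional exponential family on a compact interval, the loss $L(\theta,a)=2D(a\|\theta)$ with $D$ the Kullback–Leibler divergence, and two-point priors tuned to an anticipated sample size $n^*$. If $c\le n/n^*\le 1/c$ and the maximum likelihood estimator (MLE) lies in the interval, then its risk bound is

$$
\frac{1.4467\ldots}{n}\cdot\frac{n^*}{n}\,e^{n/n^*-1}\,\bigl(1+O(n^{-1/2})\bigr).\tag{1}
$$

That paper leaves open which e-collection one should use, and what happens beyond exponential families.

We replace (1) by a bound for general smooth models, in any dimension and over any window of sample sizes. We also prove a converse that covers all e-processes and all decision rules. An iterated-logarithm price for optional stopping was already known up to constant factors (Kirichenko and Grünwald, 2021; Duchi and Haque, 2024). Here the price is identified up to a bounded *additive* term.

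**Formal Definitions.** Let $X_1,X_2,\ldots$ be i.i.d. $P_\theta$, where $\theta$ ranges over an open set $\Theta\subseteq\mathbb R^d$. We restrict the true parameter to a compact convex set $\Theta^\circ\subset\Theta$ with nonempty interior. An *e-collection* $\mathcal S$ specifies an e-process for each $\theta\in\Theta^\circ$: statistics $S_\theta^{[n]}(X^n)\in[0,\infty]$ with $\mathbf E_\theta S_\theta^{[\tau]}\le1$ for all bounded stopping times $\tau$. The e-posterior, and the risk bound of a rule $\delta_n=\delta_n(x^n)\in\Theta$, are

$$
\bar P(\theta\mid x^n)=\frac1{S_\theta^{[n]}(x^n)},\qquad \bar R_n=\sup_{\theta\in\Theta^\circ}\bar P(\theta\mid x^n)\,L(\theta,\delta_n).
$$

We set $\infty\cdot0=0/0=0$. Inside expectations, $\bar R_n$ may be read as any measurable majorant. Since $L(\theta,\delta_n)/\bar R_n\le S_\theta^{[n]}$, we have Grünwald's validity property

$$
\mathbf E_\theta\bigl[L(\theta,\delta_\tau)/\bar R_\tau\bigr]\le1.\tag{2}
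$$

For integers $1\le N\le M$, we study

$$
V(N,M)=\inf_{\mathcal S,\delta}\ \max_{N\le n\le M}\ \sup_{x^n}\ n\bar R_n.
$$

We call $T=\log(M/N)$ the *width* of the window.

Fix a closed neighbourhood $K\subset\Theta$ of $\Theta^\circ$, of some positive radius. Let $\hat\theta_n$ be a measurable maximizer of the likelihood over $K$. Two conditions are in force throughout.

**Condition 1 [Smooth Model].** The $P_\theta$ are distinct and have positive densities $p_\theta$ on a standard Borel space. The map $\theta\mapsto\log p_\theta(x)$ is $C^3$. On each compact $K'\subset\Theta$, its derivatives of orders one to three are bounded by a function $H(x)$ with $\sup_{\theta\in K'}\mathbf E_\theta H^q<\infty$ for all $q$. The score has mean zero. Its covariance $I(\theta)$ equals $-\mathbf E_\theta\nabla^2\log p_\theta$, and is positive definite and locally Lipschitz.

**Condition 2 [Locally Quadratic Loss].** Write $|v|_\theta=|I(\theta)^{1/2}v|$. The measurable loss $L:\Theta^\circ\times\Theta\to[0,\infty)$ satisfies $L(\theta,a)=|a-\theta|_\theta^2+O(|a-\theta|^3)$ uniformly on $\Theta^\circ\times K$. For each $\eta>0$ it is bounded away from zero on $\{|a-\theta|\ge\eta\}$.

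Constants $C$, and those implicit in $O(\cdot)$, depend only on the model, $\Theta^\circ$, $K$, $L$ and any displayed subscripts.

**Contents of this Paper.** Section 2 states the results. Section 3 constructs the e-collections, and Section 4 finds the optimal slope for narrow windows. Section 5 discusses earlier work. The Supplementary Material contains the standard likelihood estimates (A), the converse for wide windows (B) and the passage to the Gaussian limit (C).

### 1.1 Examples of Models

**Example 1 [Exponential Families and Beyond].** Regular minimal exponential families in their mean-value parameterization satisfy Condition 1. The loss $2D(a\|\theta)$ has the required expansion and is convex in $a$, so it satisfies Condition 2. This covers the setting of (1). Cauchy and Student location-scale families also satisfy Condition 1, since the derivatives in question are bounded. In any smooth model one may take $L(\theta,a)=|a-\theta|_\theta^2$.

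## 2 Minimax Risk Assessment

We first express $V$ as the value of a game against an opponent who knows $\theta$ and decides when to stop. Conditional expectations given $X^n$ are always computed by integrating out the later observations, so they are defined for every $x^n$.

**Proposition 1 [Risk Bounds and Stopped Risk].** With $\tau$ ranging over stopping times in $[N,M]$,

$$
V(N,M)=\inf_\delta\ \sup_{\theta\in\Theta^\circ}\ \sup_\tau\ \mathbf E_\theta[\tau L(\theta,\delta_\tau)].
$$

**Proof:** If $n\bar R_n\le r$ throughout the window, then (2) bounds the stopped risk by $r$. Conversely, suppose that $\delta$ has stopped risk at most $r\in(0,\infty)$. For each $\theta$ form the Snell envelope

$$
E_M=ML(\theta,\delta_M),\qquad E_n=\max\bigl\{\mathbf 1_{n\ge N}\,nL(\theta,\delta_n),\ \mathbf E_\theta[E_{n+1}\mid X^n]\bigr\}.
$$

This is a nonnegative supermartingale, and $E_0$ is the optimal stopping value, hence at most $r$. So $S_\theta^{[n]}=E_{n\wedge M}/r$ is an e-process, and it gives $n\bar R_n\le r$ in the window. $\square$

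Let $\chi^2$ be a chi-squared variable with $d$ degrees of freedom and density $f_d$. Put $\kappa(b)=2bf_d(b)$, and define

$$
U(T)=\inf_{b\ge0}\bigl\{\mathbf E\max(\chi^2,b)+T\kappa(b\vee d)\bigr\},\qquad
\lambda(T)=2\log(T+e)+d\log\log(T+e),
$$

$$
\gamma_d=\min_\alpha\phi(\alpha),\qquad \phi(\alpha)=\mathbf E\bigl(\alpha^2d-(2\alpha-1)\chi^2\bigr)_+ .
$$

We also need the Gaussian version of the game. Let $W$ be standard Brownian motion in $\mathbb R^d$, and let $X(t)=ht+W(t)$ be observed at the times $t_i=e^{iT/k}$, $i=0,\ldots,k$. With rules and stopping times based on these observations, set

$$
v(T,k,R)=\inf_\delta\sup_{|h|\le R}\sup_\tau\mathbf E_h\bigl[\tau|\delta_\tau-h|^2\bigr],\qquad V_d(T)=\sup_{k,R}v(T,k,R).
$$

**Theorem 1 [Minimax E-Posterior Risk].**

(a) For all $N\le M$, we have $V(N,M)\le U(T)+CN^{-1/4}$. This bound is achieved with $\delta_n=\hat\theta_n$.

(b) For all $N\le M$,
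$$|V(N,M)-\lambda(T)|\le C.$$

(c) If $N\to\infty$ and $\log(M/N)\to T<\infty$, then $V(N,M)\to V_d(T)$.

(d) $V_d(T)=d+\gamma_dT+O(T^{3/2})$ for $0\le T\le1$.

In particular, $V(1,M)=2\log\log M+d\log\log\log M+O(1)$.

**Example 2 [Comparison with the Two-Point Prior].** Let $d=1$ and $u=\log(1/c)$, so that the window in (1) has width $2u$. Taking $b=0$ in (a) gives the asymptotic constant $1+2\kappa(1)u\le1+0.97u$ throughout the window. At the right end of the window, the constant in (1) is at least $1.44(1+u^2/2)$, which is larger for every $u\ge0$. Approximate worst-case constants over the window are:

| $c$ | $1$ | $1/2$ | $1/10$ |
|---|---|---|---|
| Bound (1) | 1.45 | 1.97 | 1172 |
| Theorem 1(a), $b=0$ | 1 | 1.67 | 3.23 |

The quantity $V$ refers to a single loss and to worst-case data. An e-posterior, however, is meant to serve losses chosen after the fact, and its bound may be much smaller on typical data than on the worst. The next theorem addresses both points. Let $\bar R_n^{(\beta)}$ denote the risk bound for the loss $L^\beta$; thus $\beta=1/2$ corresponds to absolute error.

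**Theorem 2 [All Powers, and Expected Bounds].** Let $N\le M$.

(a) There is one e-collection such that, with $\delta_n=\hat\theta_n$, for all $\beta\ge1/2$, all $n\in[N,M]$ and all $x^n$,
$$n^\beta\bar R_n^{(\beta)}\le(\lambda(T)+C_\beta)^\beta.$$

(b) For every $\beta\ge1/2$, every e-collection and every decision rule,
$$\sup_{\theta\in\Theta^\circ}\ \sup_{N\le\tau\le M}\mathbf E_\theta\bigl[\tau^\beta\bar R_\tau^{(\beta)}\bigr]\ge(\lambda(T)-C_\beta)_+^\beta.$$

The case $\beta=1$ gives Theorem 1(b).

The idea behind the converse is as follows. The opponent stops when $\theta$ falls in a thin shell centred at a current MLE. He uses a shell only if it misses the recent ones. The act of stopping then reveals almost nothing about *which side* of the shell contains $\theta$, and no action is close to both sides. Discarding the overlapping shells reduces the rate of stopping by only a constant factor, which changes the attainable squared radius by $O(1)$.

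The lower bounds on $V$ persist if, as in (1), the bound $n\bar R_n\le r$ is required only when $\hat\theta_n\in\Theta^\circ$. To see this, play $\hat\theta_n$ on the other samples and take a closed ball $\Theta'$ in the interior of $\Theta^\circ$. By Lemma 1 below, those samples have probability $O(n^{-3})$ for $\theta\in\Theta'$. The stopped risk over $\Theta'$ is therefore at most $r+C/N$, and Proposition 1 and Theorem 1 apply to $\Theta'$.

## 3 E-Collections for a Window of Sample Sizes

Fix $\theta\in\Theta^\circ$ and put

$$
Z_n=(nI(\theta))^{-1/2}\sum_{i\le n}\nabla\log p_\theta(X_i),\qquad Y_n=|Z_n|^2 .
$$

The following estimates are of a standard kind. They are proved in Section A.

**Lemma 1 [Likelihood Estimates].** Uniformly in $\theta\in\Theta^\circ$:

(i) There are *good events*, with probability at least $1-C_qn^{-q}$ for every $q$, on which $2\hat\theta_n-\theta\in K$ and
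$$
|Z_n|\le Cn^{1/12},\qquad \bigl|(nI(\theta))^{1/2}(\hat\theta_n-\theta)-Z_n\bigr|\le Cn^{-1/3},\qquad
\Bigl|\log\frac{p_{2\hat\theta_n-\theta}(X^n)}{p_\theta(X^n)}\Bigr|\le Cn^{-1/4}.
$$

(ii) If $\varphi$ is nondecreasing and left-continuous with $0\le\varphi(y)\le(1+y)^q$, then $|\mathbf E_\theta\varphi(Y_n)-\mathbf E\varphi(\chi^2)|\le C_qn^{-1/4}$.

(iii) For $a,a'\in K$, the total variation distance between $P_a^n$ and $P_{a'}^n$ is at most $C\sqrt n\,|a-a'|$.

Choose a threshold $b\ge0$ and an integer $q\ge1$. Let $g(y)=(y-b)_+^q$, with left derivative $g'$, and define

$$
\Delta=\max_{N\le n\le M}\bigl(nL(\theta,\hat\theta_n)-Y_n\bigr)_+,\qquad
\Xi_q=2^{q-1}\Bigl(g(Y_M)+\sum_{j=N}^{M-1}\frac{g'(Y_j)(Y_j-d)_+}{j+1}+\Delta^q\Bigr).
$$

**Lemma 2 [Dominating Martingales].** For $N\le n\le M$ and every $x^n$,

$$
\mathbf E_\theta[\Xi_q\mid X^n]\ge\bigl(nL(\theta,\hat\theta_n)-b\bigr)_+^q.\tag{3}
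$$

Moreover,

$$
\mathbf E_\theta\Xi_1\le\mathbf E(\chi^2-b)_++T\kappa(b\vee d)+CN^{-1/4}.\tag{4}
$$

If $b=\lambda(T)$, then $\mathbf E_\theta\Xi_q\le C_q$ for every $q$.

**Proof:** The normalized scores have mean zero and identity covariance, so

$$\mathbf E_\theta[Y_{j+1}\mid X^j]=Y_j+\frac{d-Y_j}{j+1}.$$

Since $g$ is convex and nondecreasing,

$$
\mathbf E_\theta[g(Y_{j+1})\mid X^j]\ge g(Y_j)-\frac{g'(Y_j)(Y_j-d)_+}{j+1}.
$$

Summing over $n\le j<M$ shows that the first two terms in the bracket defining $\Xi_q$ together have conditional expectation at least $g(Y_n)$. Also $(nL-b)_+\le(Y_n-b)_++(nL-Y_n)_+$, and the last term is at most $\Delta$. This proves (3).

On the good event, Condition 2 gives $nL(\theta,\hat\theta_n)\le Y_n+Cn^{-1/4}$. Elsewhere $nL\le Cn$. Summing the exceptional contributions over $n\ge N$ gives $\mathbf E_\theta\Delta^q\le C_qN^{-1/4}$. We apply Lemma 1(ii) to the other terms, and use $\sum_{j=N}^{M-1}(j+1)^{-1}\le T$ and $\sum_{j\ge N}j^{-5/4}\le CN^{-1/4}$. Uniformly in $b$, this yields

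$$
2^{1-q}\,\mathbf E_\theta\Xi_q\le\mathbf Eg(\chi^2)+T\,\mathbf E\bigl[g'(\chi^2)(\chi^2-d)_+\bigr]+C_qN^{-1/4}.
$$

For $q=1$ this is (4), because $\kappa'(y)=(d-y)f_d(y)$. For $b\ge1$, substituting $y=b+u$ bounds both expectations on the right by $C_qb^{d/2}e^{-b/2}$. Finally, $(1+T)b^{d/2}e^{-b/2}\le(2+d)^{d/2}$ when $b=\lambda(T)$. $\square$

**Proof of Theorem 1(a):** Choose $b$ attaining $U(T)$, and let $r$ be $b$ plus the right side of (4). Then

$$
S_\theta^{[n]}=\bigl(b+\mathbf E_\theta[\Xi_1\mid X^n]\bigr)/r
$$

is a nonnegative martingale with mean at most one. By (3), $nL(\theta,\hat\theta_n)\le rS_\theta^{[n]}$ throughout the window. $\square$

**Proof of Theorem 2(a):** Take $b=\lambda(T)\ge2$, and let $\omega_q=2^{-q}/C_q$ with $C_q$ from Lemma 2. Then

$$
S_\theta^{[n]}=\frac1{b+1}\Bigl(b+\sum_{q\ge1}\omega_q\,\mathbf E_\theta[\Xi_q\mid X^n]\Bigr)
$$

is an e-process. With $j=\lceil\beta\rceil$, inequality (3) gives

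$$
n^\beta\bar R_n^{(\beta)}\le\Bigl(1+\frac1b\Bigr)\sup_{u\ge0}\frac{(b+u)^\beta}{1+\omega_{j+1}u^{j+1}/b}.
$$

By convexity, $(1+u/b)^\beta\le(1+u/b)^j\le1+(1+u)^j/b$. There is a $u_\beta$ such that $(1+u)^j\le\omega_{j+1}u^{j+1}$ for $u\ge u_\beta$, and for these $u$ the fraction is at most $b^\beta$. For smaller $u$ it is at most $(b+u_\beta)^\beta$. The claim follows, since $(1+1/b)^{1/\beta}\le1+3/b$. $\square$

## 4 Narrow Windows: Improving on the Sample Mean

In the Gaussian game, play the sample mean $X(t)/t$. Suppose the opponent stops at time $1$ if $|X(1)-h|^2>d$, and at time $e^T$ otherwise. The stopped risk is then $d+(1-e^{-T})\phi(1)$. We show below that $\gamma_d<\phi(1)$, so the sample mean is not minimax in narrow windows.

For $d=1$, numerically, $\phi(1)\approx0.48$ while $\gamma_1\approx0.21$. The optimal slope is attained by a rule that follows only about $57\%$ of the movement of the sample mean after the window opens.

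**Proof of Theorem 1(d):** The function $\phi$ is convex, with $\phi'(1/2)=-d<0$ and $\phi'(1)=2\mathbf E(d-\chi^2)_+>0$. So it has a minimizer $\alpha\in(1/2,1)$, and $\gamma_d<\phi(1)$. Put $y_0=\alpha^2d/(2\alpha-1)$. The equation $\phi'(\alpha)=0$ gives

$$
\mathbf E[\chi^2\mid\chi^2\le y_0]=\alpha d,\qquad \gamma_d=P(\chi^2\le y_0)\,\alpha(1-\alpha)d.\tag{5}
$$

Write $\xi=W(1)=X(1)-h$.

*Upper bound.* Take $\delta_t=X(1)+\alpha(X(t)-tX(1))$. Its error is

$$e_t=\xi+\alpha(W(t)-W(1))-\alpha(t-1)\xi.$$

By Itô's formula, $t|e_t|^2$ is a martingale plus the time integral of $|e_t|^2-2\alpha t\,e_t\cdot\xi+\alpha^2td$. For $1\le t\le e^T$, this integrand is within $O(\sqrt T)$ of $\alpha^2d-(2\alpha-1)|\xi|^2$ in $L^1$. Bounding it by its positive part gives, for every $h$ and $\tau$,

$$\mathbf E_h[\tau|e_\tau|^2]\le d+\gamma_dT+O(T^{3/2}).$$

*Lower bound.* Take $k=1$ and $e^T=1+u$. The case $u=0$ is the usual Gaussian minimax bound, so let $u>0$. Stop at time $1$ if $|\xi|^2>y_0$, and at time $1+u$ otherwise.

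Draw $h$ uniformly from the ball of radius $R$. On the set $\{|X(1)|\le R-R',\ |\xi|\le R'\}$, the joint density of $(X(1),\xi)$ is the standard normal density of $\xi$ divided by the volume of that ball. We restrict the risk to this set and let $R\to\infty$, then $R'\to\infty$. Thus we may compute the Bayes risk with $\xi$ standard normal and independent of $X(1)$.

By symmetry, the early stop contributes at least $\mathbf E[\chi^2;\chi^2>y_0]$. Given the late stop, $\xi$ is bounded and centred, with covariance $\alpha$ times the identity by (5). The new observation is equivalent to $\zeta=\sqrt u\,\xi+\xi'$, with $\xi'$ an independent standard normal vector.

The posterior tilts the law of $\xi$ by $\exp(\sqrt u\,\zeta\cdot\xi-u|\xi|^2/2)$. Since $\xi$ is bounded, the posterior mean has bounded first and second derivatives in $(\sqrt u\,\zeta,u)$. It therefore equals $\alpha\sqrt u\,\zeta+O(u(1+|\zeta|^2))$, and the minimal mean squared error is $\alpha d-\alpha^2ud+O(u^{3/2})$. Hence

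$$
V_d(T)\ge\mathbf E[\chi^2;\chi^2>y_0]+(1+u)P(\chi^2\le y_0)(\alpha d-\alpha^2ud)-O(u^{3/2}).
$$

By (5), the right side is $d+\gamma_dT-O(T^{3/2})$. $\square$

## 5 Additional Background and Discussion

**Estimation under Optional Stopping.** The closest earlier work is Kirichenko and Grünwald (2021). They introduced minimax rates against adversarial stopping times and found the order $(\log\log n)/n$ for a Gaussian mean. The stopped risk in Proposition 1 is a finite-window version of their criterion. Shin et al. (2019) bound the risk of adaptively stopped sample means at this order.

Duchi and Haque (2024) prove a lower bound for arbitrary time-uniform estimators in general models. For a unit Gaussian at error level $\alpha$, it gives a squared radius of at least $(1-\alpha)(\log\log n)/(4n)$ infinitely often. These results determine orders of magnitude, whereas Theorem 1(b) determines every unbounded term.

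For the sample mean itself, the two terms of $\lambda$ are familiar from Darling and Erdős (1956) when $d=1$. Related boundaries are studied by Howard et al. (2021) and Balsubramani (2026). Such results concern a given statistic. As Section 4 shows, one cannot simply assume that this statistic is optimal.

**Origins of the Tools.** Andrews and Chen (2025) prove, at a fixed sample size, that every certificate of the form (2) is matched by an e-posterior. Koning and van Meer (2026) use conditional expectations to make fixed-horizon tests anytime-valid. Together with classical efficiency theory, these ideas already give the constant $d$ when $M=N$.

Snell envelopes were applied to e-processes by Ramdas et al. (2020). The compensation in Lemma 2 is in the style of Chow (1960), and mixing with the constant $1$ is the dampening of Grünwald (2023). Averaging $\theta$-dependent stopping rules over a prior appears in Kirichenko and Grünwald (2021) and in Koolen and Grünwald (2022). Corenflos (2026) uses it on a geometric grid to find the leading term of a regret in log-evidence. The weak-signal expansion in Section 4 is standard (Guo et al., 2005), and batchwise Gaussian limits are developed by Hirano and Porter (2023).

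**Conclusion and Future Work.** We have not determined the bounded term in Theorem 1(b), nor a closed form for $V_d(T)$ at intermediate widths. Our criterion also treats all sample sizes in the window alike. In a wide window, (1) can therefore still be smaller near $n^*$, and it would be useful to describe all attainable profiles $n\mapsto n\bar R_n$. Finally, our e-collections involve conditional expectations and are harder to evaluate than two-point mixtures.

# Supplementary Material

## A Proof of Lemma 1

We use the theorem of Bentkus (2005). If independent centred vectors $\xi_i\in\mathbb R^k$ have a sum with identity covariance, then on every convex set the law of that sum differs from the standard normal law by at most $C_k\sum_i\mathbf E|\xi_i|^3$.

*Part (i).* Let $\ell_n$ be the log-likelihood, $H$ the envelope on $K$, and $\bar H=1+\sup_{a\in K}\mathbf E_aH$. Consider the event on which the sums of the scores, of the centred Hessians and of the centred $H(X_i)$ all have norm at most $n^{7/12}$. By the Marcinkiewicz–Zygmund and Markov inequalities, it fails with probability at most $C_qn^{-q}$ for every $q$.

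Choose $\eta$ smaller than the radius defining $K$, and so small that $\eta\bar H$ is at most half the least eigenvalue of $I$ on $K$. On our event, for large $n$, the eigenvalues of $-\nabla^2\ell_n/n$ are bounded below by a positive constant within distance $\eta$ of $\theta$.

By continuity, compactness and distinctness, there is a $c>0$ with $\int\sqrt{p_ap_\theta}\le e^{-c}$ whenever $a\in K$, $\theta\in\Theta^\circ$ and $|a-\theta|\ge\eta/2$. For such $a$, Markov's inequality gives

$$P_\theta\bigl(\ell_n(a)-\ell_n(\theta)>-cn\bigr)\le e^{-cn/2}.$$

Remove these events for the relevant points of a finite net of $K$ with mesh less than $\min(\eta/2,c/\bar H)$. What remains is the good event. For the finitely many small $n$ we take it to be empty.

On the good event $\ell_n$ is $n\bar H$-Lipschitz on $K$, so $|\hat\theta_n-\theta|<\eta$ and $\nabla\ell_n(\hat\theta_n)=0$. Strong concavity then gives $|\hat\theta_n-\theta|\le Cn^{-5/12}$. Expanding the score equation around $\theta$,

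$$
nI(\theta)(\hat\theta_n-\theta)-\nabla\ell_n(\theta)=O\bigl(n^{7/12}n^{-5/12}+n\cdot n^{-5/6}\bigr)=O(n^{1/6}),
$$

which is the second estimate. For the third, expand $\ell_n(\theta)$ and $\ell_n(2\hat\theta_n-\theta)$ around $\hat\theta_n$. The linear terms vanish and the quadratic terms agree. The difference is thus $O(n|\hat\theta_n-\theta|^3)=O(n^{-1/4})$.

*Part (ii).* The difference $|P_\theta(Y_n>y)-P(\chi^2>y)|$ is at most $Cn^{-1/2}$ by Bentkus's theorem. It is also at most $C_q(1+y)^{-2q-2}$, since each moment of $Y_n$ is bounded uniformly in $n$. Hence it is at most $C_qn^{-1/4}(1+y)^{-q-1}$. Integrate this against $d\varphi$.

*Part (iii).* Taylor's formula gives $D(a\|a')\le C|a-a'|^2$ on $K$. Apply Pinsker's inequality. $\square$

## B The Converse for Wide Windows

### B.1 Disjoint Shells

Let $\psi(r)=r^{d/2-1}e^{-r/2}$. We shall choose constants $\sigma\ge1$ and $0<c_0\le1/(16\sigma)$. A *block* has an integer offset $m\ge0$, a level $r=\rho^2$ and an integer initial size $\nu\ge e^{4r}$. It has $J=\lfloor c_0/\psi(r)\rfloor$ *checkpoints*, at the times $m+n_k$, where

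$$n_1=\nu,\qquad n_{k+1}=\lceil e^{\sigma/r}n_k\rceil.$$

Let $\mu_k$ be the MLE over $K$ computed from $X_{m+1},\ldots,X_{m+n_k}$. Define the shell

$$
A_k=\bigl\{\vartheta\in\mathbb R^d:\ \rho\le\sqrt{n_k}\,|\vartheta-\mu_k|_{\mu_k}\le\rho+1/\rho\bigr\}.
$$

Put $B_k=A_k$ if $A_k$ misses $A_1,\ldots,A_{k-1}$, and $B_k=\emptyset$ otherwise. The sets $B_k$ are disjoint. Each is symmetric about $\mu_k$ and is determined by the block's observations up to time $m+n_k$, without reference to $\theta$.

**Lemma 3 [Hitting a Shell].** One can choose $\sigma$, $c_0$ and $c_1>0$ such that, for all sufficiently large $r$, all $\nu\ge e^{4r}$ and all $\theta\in\Theta^\circ$,
$$P_\theta(\theta\in B_1\cup\dots\cup B_J)\ge c_1.$$

**Proof:** Let $\zeta_k$ be the normalized score of the observations defining $\mu_k$. The good events of Lemma 1 hold at all checkpoints simultaneously, except with probability $O(1/\nu)$. On them $|v|_{\mu_k}=(1+O(n_k^{-5/12}))|v|_\theta$, and so

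$$
\sqrt{n_k}\,|\theta-\mu_k|_{\mu_k}=|\zeta_k|+O(\nu^{-1/3}).\tag{6}
$$

Fix $k$ and put $u_l=\sqrt{n_l/n_k}$. Suppose that, in addition,

$$
\rho+\tfrac1{3\rho}<|\zeta_k|\le\rho+\tfrac2{3\rho},\tag{7}
$$

$$
|\zeta_l-u_l\zeta_k|\le\rho(1-u_l)-2/\rho\quad\text{for all }l<k.\tag{8}
$$

Then $\theta\in A_k$ by (6). For any $\vartheta\in A_k$ and $l<k$, the triangle inequality through $\mu_k$ gives

$$
\sqrt{n_l}\,|\vartheta-\mu_l|_{\mu_l}\le u_l(\rho+1/\rho)+|\zeta_l-u_l\zeta_k|+O(\rho\nu^{-1/3})\le\rho-1/\rho+O(\rho\nu^{-1/3})<\rho.
$$

So $A_k$ misses the earlier shells, and $\theta\in B_k$.

We bound the probability of (7) and (8) from below by

$$
P\bigl(\text{(7)}\bigr)-\sum_{l<k}P\bigl(\text{(7) holds and (8) fails at }l\bigr).\tag{9}
$$

Each term is a signed sum of at most four probabilities of convex events in $(\zeta_l,\zeta_k)$. Apply Bentkus's theorem in $\mathbb R^{2d}$ to $\zeta_l$ and the normalized score of the next $n_k-n_l\ge\nu/r$ observations. Replacing the scores by Gaussian vectors then changes (9) by $O(J\sqrt{r/\nu})=o(\psi(r))$.

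For Gaussian scores, (7) has probability at least $c\psi(r)$, with $c>0$ depending only on $d$. Further, $\zeta_l-u_l\zeta_k$ is independent of $\zeta_k$, with covariance $1-u_l^2$ times the identity. Write $\bar F(y)=P(\chi^2>y)$ and $i=k-l$. The conditional probability that (8) fails at $l$ is at most

$$
\bar F\Bigl(r\frac{1-u_l}{1+u_l}-4\Bigr)\le\bar F\Bigl(r\tanh\frac{i\sigma}{4r}-4\Bigr).
$$

This is also valid when the threshold in (8) is negative, since the bound is then $1$. We sum over $i$ in three ranges.

- If $i\sigma/r\le4$, the term is at most $\bar F(i\sigma/8-4)$. Choose $\sigma$ so large that these bounds sum to at most $1/6$.
- If $4<i\sigma/r\le2\log r$, the term is at most $\bar F(r/2-4)$. There are at most $2r\log r$ such terms, so their sum is at most $1/6$ for large $r$.
- If $i\sigma/r>2\log r$, the term is at most $\bar F(r-6)\le C\psi(r)$. There are at most $J$ such terms. Choose $c_0$ so small that their sum is at most $1/6$.

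Thus $P_\theta(\theta\in B_k)\ge c\psi(r)/2-o(\psi(r))$, uniformly in $k$. Summing over the $J$ disjoint sets proves the lemma. $\square$

### B.2 Reflection

Let $Q$ be the joint law under which $\theta$ is uniform on $\Theta^\circ$ and the data are drawn from $P_\theta$. Consider a checkpoint $t=m+n_k$. Write $w(\theta,x^t)$ for the density of $(\theta,X^t)$, extended by zero outside $\Theta^\circ$, and put $\theta'=2\mu_k-\theta$. For fixed data, $\theta\mapsto\theta'$ is an involution that preserves Lebesgue measure.

**Lemma 4 [The Two Sides of a Shell].**

(i) $\displaystyle\int\bigl(w(\theta,x^t)-w(\theta',x^t)\bigr)_+\le C\bigl(n_k^{-1/4}+\sqrt{m/n_k}\bigr)$, the integral being over $\theta$ and $x^t$.

(ii) If $r$ is sufficiently large and $\theta,\theta'\in A_k\cap\Theta^\circ$, then for all $a\in\Theta$ and $\beta\ge1/2$,
$$\tfrac12\bigl(L(\theta,a)^\beta+L(\theta',a)^\beta\bigr)\ge\bigl((r-1)/t\bigr)^\beta.$$

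**Proof:** Write $n=n_k$.

(i) The integral is $\mathbf E_Q(1-w(\theta',X^t)/w(\theta,X^t))_+$. The good event for the block's $n$ observations fails with probability $O(1/n)$. On it,

$$|\theta'-\theta|\le C(1+|\zeta_k|)/\sqrt n\le Cn^{-5/12}.$$

Since $\Theta^\circ$ is convex, the probability that $\theta$ lies this close to its boundary is $O(n^{-5/12})$. In all remaining cases $\theta'\in\Theta^\circ$, and the ratio is the product of two likelihood ratios: one for the block's observations and one for $X^m$.

We use $(1-xy)_+\le(1-x)_++(1-y)_+$. The first factor contributes $O(n^{-1/4})$ by Lemma 1(i). For the second, condition on $\theta$ and the block's observations, which fixes $\theta'$. Its contribution is then the total variation distance between $P_\theta^m$ and $P_{\theta'}^m$. By Lemma 1(iii) and $\mathbf E|\zeta_k|\le\sqrt d$, this has expectation $O(\sqrt{m/n})$.

(ii) By convexity and $n\le t$, it suffices to show that

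$$\sqrt{nL(\theta,a)}+\sqrt{nL(\theta',a)}\ge2\sqrt{r-1}.$$

We may assume that both losses are at most $4r/n\le4re^{-4r}$. Condition 2 then places $a$ in $K$, within $O(\rho/\sqrt n)$ of both $\theta$ and $\theta'$. The centre $\mu_k$ is equally close to them. The left side is therefore at least

$$
\bigl(1-C\rho/\sqrt n\bigr)\sqrt n\,\bigl(|a-\theta|_{\mu_k}+|a-\theta'|_{\mu_k}\bigr)\ge2\rho\bigl(1-C\rho/\sqrt n\bigr)\ge2\sqrt{r-1}.\qquad\square
$$

### B.3 Proof of Theorem 2(b)

By enlarging $C_\beta$ we may assume that $T$ is large. Write $\lambda=\lambda(T)$ and $\Lambda=\lceil\sqrt{\log T}\rceil$.

**The blocks.** We use consecutive blocks $j=1,\ldots,\Lambda$, with

$$
r_j=\lambda-2j,\qquad \nu_j=\bigl\lceil M\exp(-2^{-j}T)\bigr\rceil.
$$

The first offset is $m_1=0$, and $m_{j+1}$ is the last checkpoint of block $j$. For large $T$ we have $r_j\ge\log(T+e)$ and $\nu_j\ge Ne^{T/2}\ge e^{4r_j}$.

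Within block $j$ we have $n_{k+1}\le e^{2\sigma/r_j}n_k$, and

$$
\frac{2\sigma J_j}{r_j}\le\frac18\,r_j^{-d/2}e^{r_j/2}\le\frac18(T+e)e^{-j}\le2^{-j-2}T.
$$

So block $j$ uses at most $2M\exp(-3\cdot2^{-j-2}T)$ observations. Summing these increasing bounds gives

$$
m_{j+1}\le2j\,\nu_{j+1}\exp(-2^{-j-2}T)\le e^{-\sqrt T}\nu_{j+1}\qquad(j\le\Lambda).\tag{10}
$$

As $\nu_{\Lambda+1}\le M$, all checkpoints lie in $[N,M]$. There are at most $T^2$ of them. From now on we index their sets $B_t$ and levels $r(t)$ by the time $t$.

**The stopping rule.** Let $\tau_\theta$ be the first checkpoint $t$ with $\theta\in B_t$, or $M$ if there is none. Let $F_t$ be the set of pairs $(\theta,x^t)$ whose first hit is at $t$.

Given $\theta$, the blocks are independent. By Lemma 3, the probability of no hit in the first $j$ blocks is at most $(1-c_1)^j$. We have $(1-c_1)^\Lambda=O(1/\lambda)$ and $\sum_j(2j+1)(1-c_1)^{j-1}<\infty$. Using $(1-x)^{\beta/2}\ge1-(1\vee\beta)x$ on $[0,1]$, we obtain

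$$
\sum_t(r(t)-1)^{\beta/2}\,Q(F_t)\ge\lambda^{\beta/2}(1-C_\beta/\lambda).\tag{11}
$$

**Symmetrization.** Let $Q_t$ be the measure with density

$$
\min\bigl\{(w\mathbf 1_{F_t})(\theta,x^t),\ (w\mathbf 1_{F_t})(\theta',x^t)\bigr\},
$$

where $\theta'$ is the reflection at checkpoint $t$. This measure is reflection-invariant and is dominated by the restriction of $Q$ to $F_t$. We show that its total mass $\|Q_t\|$ is nearly $Q(F_t)$.

Suppose that $(\theta,x^t)\in F_t$ but $(\theta',x^t)\notin F_t$. Both $\theta$ and $\theta'$ lie in $B_t$, so neither lies in another retained shell of the same block. Hence some shell $B_s$ of an earlier block contains $\theta'$ but not $\theta$.

If $t$ belongs to block $j$, then $|\theta-\theta'|\le C\sqrt{\lambda/\nu_j}$, while $B_s$ is based on at most $m_j$ observations. By (10), the left side of (6) at checkpoint $s$ is within $C\sqrt\lambda\,e^{-\sqrt T/2}$ of one of the two radii of that shell. The norm of a standard normal vector has bounded density. So by (6) and Bentkus's theorem, this has probability $O(\sqrt\lambda\,e^{-\sqrt T/2})$ for each $s$.

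Summing over $s$ and $t$, and adding the errors from Lemma 4(i), we get

$$
\sum_t\bigl(Q(F_t)-\|Q_t\|\bigr)\le CT^4\sqrt\lambda\,e^{-\sqrt T/2}=O(1/\lambda).
$$

Thus (11) remains true with $\|Q_t\|$ in place of $Q(F_t)$.

**Conclusion.** Apply (2) to the loss $L^\beta$ and the stopping time $\tau_\theta$, and average over $\theta$. The action $\delta_t$ and the bound $\bar R_t^{(\beta)}$ depend only on the data, so reflection leaves them unchanged. By Lemma 4(ii),

$$
1\ge\sum_t\int\frac{L(\theta,\delta_t)^\beta}{\bar R_t^{(\beta)}}\,dQ_t
=\sum_t\int\frac{L(\theta,\delta_t)^\beta+L(\theta',\delta_t)^\beta}{2\bar R_t^{(\beta)}}\,dQ_t
\ge\sum_t\int\frac{(r(t)-1)^\beta}{t^\beta\bar R_t^{(\beta)}}\,dQ_t.
$$

The Cauchy–Schwarz inequality now gives

$$
\mathbf E_Q\bigl[\tau_\theta^\beta\bar R_{\tau_\theta}^{(\beta)}\bigr]\ge\sum_t\int t^\beta\bar R_t^{(\beta)}\,dQ_t\ge\Bigl(\sum_t(r(t)-1)^{\beta/2}\|Q_t\|\Bigr)^2\ge\lambda^\beta(1-C_\beta/\lambda)^2.
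$$

The right side is at least $(\lambda-4C_\beta)^\beta$, and the supremum over $\theta$ is at least the average. $\square$

## C Proof of Theorem 1(c)

In this section $N\to\infty$ and $\log(M/N)\to T$, and constants may depend on $T$.

We use the following theorem of Le Cam (1986). Consider experiments on standard Borel spaces with a common finite parameter set, each consisting of mutually absolutely continuous laws. Suppose their likelihood-ratio vectors converge in law, under a reference parameter, to those of a limit experiment of the same kind. Then there are Markov kernels in both directions that reproduce the other experiment's laws with total variation errors tending to zero.

**The local game.** For $\theta_0\in\Theta^\circ$ and $|h|\le R$, let the true parameter be $\theta_0+(NI(\theta_0))^{-1/2}h$. Define

$$
v_N=\inf_\delta\ \sup_{|h|\le R}\ \sup_{N\le\tau\le M}\mathbf E_h\bigl[(\tau/N)|\delta_\tau-h|^2\bigr].
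$$

Here and in the Gaussian game we may project actions onto the ball of radius $R$, so all losses are bounded. We claim that, for each $k$ and uniformly in $\theta_0$,

$$
v(T,k,R)-o(1)\le v_N\le v(T,k,R)+C_R\,k^{-1/2}+o(1).\tag{12}
$$

To obtain uniformity, let $\theta_0$ vary arbitrarily with $N$. Split the data into batches ending at $n_i=\lfloor N(M/N)^{i/k}\rfloor$, $i=0,\ldots,k$, and first allow stopping only at these times.

By Taylor's formula and Lyapunov's central limit theorem, the likelihood ratios of batch $i$ converge to those of $X(t_i)-X(t_{i-1})$, where $t_{-1}=0$. Le Cam's theorem supplies kernels for any finite set of values of $h$. Both families are uniformly Lipschitz in $h$ in total variation, by Lemma 1(iii) and its Gaussian analogue. Refining the finite set therefore gives kernels whose errors vanish uniformly over $|h|\le R$.

Take a rule for either experiment and feed it the kernel outputs, batch by batch. This gives a randomized rule for the other experiment. Its loss at stage $i$ depends only on the outputs so far, and later outputs are independent of everything observed so far. By backward induction, an opponent gains nothing from seeing more than the outputs. The worst-case stopped risk thus changes by $o(1)$. By Jensen's inequality, averaging the actions over the randomization does not increase it. So the game restricted to the times $n_i$ has value $v(T,k,R)+o(1)$, which proves the left half of (12).

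For the right half, extend a rule to $n_{i-1}<n<n_i$ by setting $\delta_n=\mathbf E_{h=0}[\delta_{n_i}\mid X^n]$. Jensen's inequality and Lemma 1(iii) give

$$
|\delta_n-h|^2\le\mathbf E_h\bigl[|\delta_{n_i}-h|^2\mid X^n\bigr]+CR^3\sqrt{(n_i-n_{i-1})/N}.
$$

Rounding a stopping time up to the next $n_i$ produces a stopping time of the restricted game. Since $(n_i-n_{i-1})/N\le C/k+o(1)$, this proves (12).

**Lower bound.** Fix $\theta_0$ in the interior of $\Theta^\circ$. Given $a\in\Theta$, let $\tilde a$ be the projection of $(NI(\theta_0))^{1/2}(a-\theta_0)$ onto the ball of radius $R$. Uniformly in $a$ and $|h|\le R$,

$$NL\bigl(\theta_0+(NI(\theta_0))^{-1/2}h,\ a\bigr)\ge|\tilde a-h|^2-o(1).$$

This is trivial if the left side exceeds $4R^2$, and otherwise follows from Condition 2. Proposition 1 and (12) now give $\liminf V(N,M)\ge v(T,k,R)$ for all $k$ and $R$.

**Upper bound.** Fix $\varepsilon\in(0,1)$. Mark a deterministic subsequence of the observations, so that exactly $n'=\lfloor(1-\varepsilon)n\rfloor$ of the first $n$ are marked. Compute the MLE from the unmarked observations among the first $N$, and let $\theta_0$ be its nearest point in a finite $N^{-1/2}$-net of $\Theta^\circ$. By Lemma 1, $h=(N'I(\theta_0))^{1/2}(\theta-\theta_0)$ satisfies $\mathbf E_\theta|h|^4\le C_\varepsilon$.

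On the marked observations, play a nearly optimal rule for the local game with centre $\theta_0$ and window $[N',M']$. This window also has width tending to $T$. Given all unmarked observations, $\tau'=\lfloor(1-\varepsilon)\tau\rfloor$ is a stopping time of the marked sequence.

On $\{|h|\le R\}$, Condition 2 and (12) bound the conditional stopped risk by

$$(1-\varepsilon)^{-1}\bigl(V_d(T)+C_Rk^{-1/2}\bigr)+o(1).$$

On $\{|h|>R\}$, we have $\tau L\le C(|h|+R)^2$, which contributes at most $C_\varepsilon/R^2$ in expectation. Both bounds are uniform in $\theta$ and $\tau$. Apply Proposition 1, and let $N\to\infty$, then $k\to\infty$, then $R\to\infty$, and finally $\varepsilon\to0$. This gives $\limsup V(N,M)\le V_d(T)$. $\square$
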